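# Heterophily That No Spectral Filter Removes: Exact and Dimension-Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral filter can turn a heterophilic graph into a convolution that passes messages mostly within classes. We ask whether some graph allows this for every labeling, and show that none does once there are four classes. Every connected graph has a $k$-class labeling under which every filter $g(L)$ keeps at most a fraction $5.83/k$ of its off-diagonal energy within classes. The order $1/k$ is optimal. Four classes already force a universal positive fraction of the energy across classes. Two classes always force a nonzero fraction, which removes the graph-dependent threshold from a theorem of Wang, Bo, Li and Xia, but not a uniform one. For full-spectrum convolutions that couple each frequency to $b$ frequencies, the bound becomes $O(b/k)$. The proofs combine an analogue of Foster's theorem for spectral filters with matroid intersection and interlacing families.

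## 1 Introduction

Heterophily need not be an obstacle for a spectral graph neural network (GNN). If a bipartite graph is labeled by its two sides, every edge joins different classes. Yet the filter $(I-L)^2$ of the normalized Laplacian passes messages only within classes.

Wang et al. (2026) motivate their full-spectrum GNNs (FSpecGNNs) by a limit to this effect. In their feature model, the optimal convolution asymptotically vanishes between classes. Their Theorem 4.2 gives, for each connected graph $G$, an integer $K(G)$ such that for $K(G)<k\le n$, some $k$-class labeling admits no filter with this property except $\alpha I$. Their $K(G)$ is the size of a node set meeting the support of every vector in an eigenbasis, and they remark that it is often $1$.

That theorem concerns exact zeros. It does not exclude a filter whose inter-class entries are negligible, and a filter has up to $n$ parameters with which to achieve this. So we ask: *with a fixed number of classes, can the filters of some graph remove almost all heterophily from every labeling?*

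**Our contributions.** We measure the smallest fraction of off-diagonal energy that a filter can place between classes, and call it the *residual heterophily* of the labeling.

The obstruction is **exact with two classes**. Theorem 3.3 shows that one may take $K(G)=1$ for every connected graph.

The obstruction is **dimension-free with four classes**. Theorem 3.5 gives, on every connected graph, four classes with residual heterophily at least $1/1512$, and $k$ classes with residual heterophily at least $1-5.83/k$. Nothing is assumed about the size, degrees or spectrum. Theorem 3.6 shows that the order $1/k$ is optimal, and that neither two classes nor random labels give a uniform bound. The case of three classes remains open.

Finally, Theorem 4.1 quantifies how much coupling between frequencies an FSpecGNN needs. To keep a constant fraction of its energy within classes for every $k$-class labeling, it must couple some frequency to $\Omega(k)$ frequencies.

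## 2 Preliminaries

**Notations.** Throughout, $G$ is a connected simple graph on $V=[n]$, with $n\ge2$. The matrix $L$ is either $D-A$ or $I-D^{-1/2}AD^{-1/2}$. We fix an orthonormal eigenbasis $u_1,\dots,u_n$ with eigenvalues $\lambda_1,\dots,\lambda_n$. The space of all spectral filters is $\mathcal S=\{g(L)\}$. "Diagonal" refers to the node basis unless stated otherwise.

**Residual heterophily.** For $C\in\mathbb R^{n\times n}$ and a labeling $y:V\to[k]$, put

$$\mathcal E(C)=\sum_{v\ne w}C_{vw}^2,\qquad \mathcal E_y(C)=\sum_{y_v\ne y_w}C_{vw}^2 .$$

For $C=D-A$, the ratio $\mathcal E_y(C)/\mathcal E(C)$ is the usual edge heterophily.

**Definition 2.1.** Let $\mathcal V$ be a linear space of $n\times n$ matrices, not all diagonal. The *residual heterophily* of $y$ is

$$h(\mathcal V,y)=\min\{\mathcal E_y(C)/\mathcal E(C):\ C\in\mathcal V,\ \mathcal E(C)>0\}.$$

Splitting a class cannot decrease $h$. Hence, in our lower bounds, all $k$ classes may be taken nonempty when $k\le n$.

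**Mixed characteristic polynomials.** For positive semidefinite (PSD) $d\times d$ matrices, let

$$\mu[A_1,\dots,A_m](x)=\prod_{i=1}^m(1-\partial_{z_i})\det\Big(xI+\sum_i z_iA_i\Big)\Big|_{z=0}.$$

This polynomial is monic of degree $d$ and affine in each $A_i$.

**Lemma 2.2** (Marcus, Spielman and Srivastava, 2015).

1. The polynomial $\mu$ is real-rooted.
2. Suppose that $A_i$ is the average of finitely many PSD matrices. Then one of them can replace $A_i$ without increasing the largest root, and one of them can replace $A_i$ without decreasing the smallest root.
3. If $\sum_iA_i=I$ and $\operatorname{tr}A_i\le\epsilon$ for all $i$, where $\epsilon>0$ is arbitrary, then the largest root is at most $(1+\sqrt\epsilon)^2$.

Parts 1 and 3 are their Corollary 4.4 and Theorem 5.1. Part 2 follows from part 1 and their Lemmas 3.5 and 3.2, applied to $\mu(x)$ and to $(-1)^d\mu(-x)$.

## 3 Residual Heterophily of Spectral Filters

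### 3.1 Leverage of Node Pairs

If some filter concentrates its energy on one node pair, a labeling with large residual heterophily must separate that pair. We first show that such pairs are sparse, in a form that also covers full-spectrum convolutions.

**Definition 3.1.** A space $\mathcal V$ has *width at most $b$* if $\mathcal U_j=\{Cu_j:C\in\mathcal V\}$ has dimension at most $b$ for every $j$. The *leverage* of an ordered pair $v\ne w$ is

$$\ell_{vw}=\max\{C_{vw}^2/\mathcal E(C):\ C\in\mathcal V,\ \mathcal E(C)>0\}.$$

The space $\mathcal S$ has width $1$.

**Proposition 3.2.** If $\mathcal V$ has width at most $b$, then every nonempty $W\subseteq V$ satisfies

$$\sum_{v,w\in W,\ v\ne w}\ell_{vw}\le b|W|.$$

If $I\in\mathcal V$, the bound improves to $b|W|-1$.

The proof is in Appendix C. For spectral filters the bound is $|W|-1$. The effective resistances of the edges inside $W$ obey the same bound, by the theorem of Foster (1949) and Rayleigh monotonicity.

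### 3.2 Two Classes Give an Exact Obstruction

**Theorem 3.3.** Suppose that $L$ has $m$ distinct eigenvalues. There is a forest $\mathcal T$ of $m-1$ node pairs such that every filter vanishing on $\mathcal T$ is a multiple of $I$. Consequently, for every $2\le k\le n$, there is a partition into $k$ nonempty classes for which the only filters vanishing between classes are the multiples of $I$.

The pairs of $\mathcal T$ need not be edges of $G$. See Appendix C.

### 3.3 Dimension-Free Bounds

The quantitative results rest on a coloring statement, proved in Appendix D.

**Proposition 3.4.** Let $M_{vw}$ be PSD matrices indexed by the unordered pairs of $V$. Suppose that $\sum M_{vw}=I$ and that $\sum_{\{v,w\}\subseteq W}\operatorname{tr}M_{vw}\le b|W|$ for every $W\subseteq V$.

1. For every $k$, some $y:V\to[k]$ satisfies $\sum_{y_v=y_w}M_{vw}\preceq\frac{(1+\sqrt{2b})^2}{k}I$.
2. If $b=1$, some $y:V\to[4]$ satisfies $\sum_{y_v\ne y_w}M_{vw}\succeq\frac1{1512}I$.

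Combining it with Proposition 3.2 gives our main result.

**Theorem 3.5.** For every connected graph and every $k$, there is a labeling $y:V\to[k]$ with

$$h(\mathcal S,y)\ge1-\frac{3+2\sqrt2}{k}.$$

There is also a labeling $y:V\to[4]$ with $h(\mathcal S,y)\ge1/1512$.

For one fixed filter, random labels leave a fraction $1/k$ of the energy within classes on average. Theorem 3.5 handles all filters at once and loses only a constant factor.

### 3.4 Sharpness

Let $\eta_k=\inf_G\max_{y:V\to[k]}h(\mathcal S,y)$.

**Theorem 3.6.** The following hold for each of the two Laplacians.

1. $\eta_k\le1-1/k$.
2. For every odd $m\ge3$, there is a connected simple graph with a distinguished $m$-cycle such that $h(\mathcal S,y)<12/(m-1)$ whenever two consecutive nodes of the cycle share a label.

The proof is in Appendix E. Every two-class labeling meets the condition in part 2. A uniformly random $k$-class labeling meets it with probability at least $1-(1-1/k)^{m-1}$, so the labelings of Theorem 3.5 can be very rare. In summary,

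$$\eta_2=0,\qquad \eta_4>0,\qquad \frac1k\le1-\eta_k\le\frac{5.83}{k}.$$

## 4 Application to Full-Spectrum GNNs

An FSpecGNN builds a convolution from a node-pair signal $\varepsilon$ and a bivariate filter $g$:

$$g*\varepsilon=\sum_{i,j}g(\lambda_i,\lambda_j)\,u_iu_i^\top\varepsilon\,u_ju_j^\top .$$

Since $(g*\varepsilon)u_j=g(L,\lambda_j)\varepsilon u_j$, two natural families have small width.

**Sparse coupling.** Suppose that $g(\lambda_i,\lambda_j)$ vanishes outside a fixed pattern with at most $b$ indices $i$ for each $j$. These convolutions span a space of width at most $b$, even when $\varepsilon$ is unrestricted.

**Low degree.** Fix signals $\varepsilon_1,\dots,\varepsilon_r$, and let each $g_a$ be a polynomial of degree at most $q$ in its first variable. The convolutions $\sum_ag_a*\varepsilon_a$ form a space of width at most $r(q+1)$.

**Theorem 4.1.** If $\mathcal V$ has width at most $b$, then some $y:V\to[k]$ satisfies

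$$h(\mathcal V,y)\ge1-\frac{(1+\sqrt{2b})^2}{k}.$$

Conversely, whenever $1\le b\le k<n$, there is a space of width at most $b$ with $h(\mathcal V,y)\le1-b/(2k)$ for every $y:V\to[k]$.

The same labeling keeps every class-respecting convolution away from $\mathcal V$.

**Corollary 4.2.** If $C$ vanishes between the classes of $y$, then

$$\min_{C'\in\mathcal V}\|C-C'\|_F^2\ \ge\ h(\mathcal V,y)\,\mathcal E(C).$$

Both proofs are in Appendix F.

The corollary also bounds the near-diagonal energy ratio $E_C(\delta)$ of Wang et al. (2026), the share of $\|C\|_F^2$ carried by the components $u_iu_j^\top$ with $|\lambda_i-\lambda_j|\le\delta$. Let $b_\delta=\max_j\#\{i:|\lambda_i-\lambda_j|\le\delta\}$, and let $\mathcal V$ be the span of those components. We obtain a $k$-class labeling for which every nonzero class-respecting $C$ with zero diagonal satisfies

$$E_C(\delta)\le(1+\sqrt{2b_\delta})^2/k.$$

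## 5 Related Works

The closest result is Theorem 4.2 of Wang et al. (2026). They also deduce that their optimal convolution has positive distance from $\mathcal S$, without a quantitative bound. Stam et al. (2026) compute the Frobenius distance from one given operator to $\mathcal S$, and Najafgholizadeh and Afsharchi (2026) study such approximation errors on periodic lattices. Our bounds hold on every graph and for all class-respecting targets at once. The use of multi-hop propagation to reduce heterophily appears in Zhu et al. (2020).

Theorem 3.5 is a paving theorem, in the Frobenius norm, for a whole commutative algebra. Marcus et al. (2015) pave one matrix in operator norm. Ravichandran and Srivastava (2017) pave several, with a number of blocks that must grow linearly in the number of matrices. Popa and Vaes (2015) avoid this growth in ultrapowers of singular maximal abelian subalgebras, a setting that excludes finite matrices.

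Our rounding uses the higher-rank Kadison–Singer argument of Cohen (2016) and Brändén (2018). Related methods give spectrally thin trees (Harvey and Olver, 2014; Kathuria, 2026). Those results select edges under an assumption of small leverage. Here we select node labels, and a single pair may carry all the energy of a filter.

## 6 Conclusion

Every connected graph has labelings whose heterophily survives all spectral filters. Two classes give an exact obstruction, four give a uniform one, and $k$ classes leave only a fraction $O(1/k)$ of any filter's off-diagonal energy within classes. All three statements follow from one inequality on the leverage of node pairs.

## A Arrangement of the Appendix

Appendix B discusses extensions and limitations. Appendix C proves the leverage bound and Theorem 3.3. Appendix D proves the coloring statement and Theorem 3.5. Appendix E gives the examples for Theorem 3.6, and Appendix F proves the results of Section 4.

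## B Discussions and Potential Limitations

**Multipartite spectral approximation.** Let $L$ be the combinatorial Laplacian of a connected weighted graph, and let $L_{vw}$ be the contribution of one edge. Put $M_{vw}=L^{+/2}L_{vw}L^{+/2}$ on $\mathbf 1^\perp$. The sum over pairs in $W$ is at most $I$ and has rank less than $|W|$, so Proposition 3.4 applies with $b=1$. Thus some $k$-coloring has monochromatic Laplacian at most $(5.83/k)L$. Also, some 4-partite spanning subgraph, without reweighting, has Laplacian at least $L/1512$.

**Limitations.** We do not know whether $\eta_3>0$, and the constants are not optimized. As in Wang et al. (2026), the labelings are worst-case, so we make no claim about benchmark data. Theorem 4.1 does not cover a learned attention signal $\varepsilon$ combined with an unrestricted coupling pattern, since that family can have large width.

## C Leverage and the Exact Obstruction

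### C.1 Proof of Proposition 3.2

Let $\mathcal U_j^W$ be the restriction of $\mathcal U_j$ to the coordinates in $W$. Let $\mathcal R$ be the space of $W\times V$ matrices $R$ with $Ru_j\in\mathcal U_j^W$ for all $j$, with the Frobenius inner product. It has an orthonormal basis of matrices $\phi u_j^\top$, where $\phi$ runs over an orthonormal basis of $\mathcal U_j^W$.

Define two quadratic forms on $\mathcal R$:

$$X(R)=\sum_{v\in W}R_{vv}^2,\qquad Y(R)=\sum_{v,w\in W,\ v\ne w}R_{vw}^2 .$$

Then $X(R)+Y(R)\le\|R\|_F^2$. Computing the trace in the basis above gives

$$\operatorname{tr}(X+Y)=\sum_j\dim(\mathcal U_j^W)\sum_{w\in W}u_j(w)^2\le b|W|.\tag{1}$$

Now choose an orthonormal basis $(R_a)$ of $\mathcal R$ that diagonalizes $X$. Put $\xi_a=X(R_a)$ and $\theta_a=Y(R_a)$, so that $\theta_a\le1-\xi_a$.

For $C\in\mathcal V$, the rows of $C$ indexed by $W$ form a matrix $R=\sum_ac_aR_a\in\mathcal R$, and

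$$\mathcal E(C)\ge\|R\|_F^2-X(R)=\sum_a(1-\xi_a)c_a^2 .$$

If $\xi_a=1$, then $R_a$ has no off-diagonal entries. Cauchy–Schwarz therefore gives, for distinct $v,w\in W$,

$$\ell_{vw}\le\sum_{a:\,\xi_a<1}\frac{(R_a)_{vw}^2}{1-\xi_a}.$$

We have $\frac{\theta_a}{1-\xi_a}=\theta_a+\xi_a\frac{\theta_a}{1-\xi_a}\le\theta_a+\xi_a$. Summing over pairs and using (1),

$$\sum_{v,w\in W,\ v\ne w}\ell_{vw}\le\sum_{a:\,\xi_a<1}(\theta_a+\xi_a)\le b|W|-\#\{a:\xi_a=1\}.$$

If $I\in\mathcal V$, its rows indexed by $W$ satisfy $X(R)=\|R\|_F^2$, so some $\xi_a$ equals $1$. ∎

### C.2 A Matrix Formulation

Let $\mathcal H$ be the space of off-diagonal parts of the members of $\mathcal V$, with the Frobenius inner product. Let $a_{vw}\in\mathcal H$ represent the functional $C\mapsto C_{vw}$, so that $\|a_{vw}\|^2=\ell_{vw}$. For each unordered pair put

$$M_{vw}=a_{vw}a_{vw}^\top+a_{wv}a_{wv}^\top .$$

Then

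$$\sum M_{vw}=I,\qquad \operatorname{tr}M_{vw}=\ell_{vw}+\ell_{wv},\qquad h(\mathcal V,y)=\lambda_{\min}\Big(\sum_{y_v\ne y_w}M_{vw}\Big).\tag{2}$$

### C.3 Proof of Theorem 3.3

A diagonal filter $C$ commutes with $L$, so $C_{vv}=C_{ww}$ along every edge. By connectivity, $C$ is scalar. Hence $\dim\mathcal H=m-1$ for $\mathcal V=\mathcal S$. Filters are symmetric, so $a_{vw}=a_{wv}$.

Consider two matroids on the unordered pairs: the linear matroid of the vectors $a_{vw}$, with rank function $r_1$, and the graphic matroid of the complete graph, with rank function $r_2$. For a set $F$ of pairs, let $t(F)=\sum_{\{v,w\}\in F}\operatorname{tr}M_{vw}$.

The matrix $\sum_FM_{vw}$ is at most $I$ and has rank $r_1(F)$, so $t(F)\le r_1(F)$. Applying Proposition 3.2 to each connected component of $F$ gives $t(F)\le r_2(F)$.

By the matroid intersection theorem (Edmonds, 1970), the largest common independent set has size

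$$\min_F\big(r_1(F)+r_2(F^c)\big)\ge\min_F\big(t(F)+t(F^c)\big)=m-1 .$$

Thus some forest $\mathcal T$ indexes a basis of $\mathcal H$. A filter vanishing on $\mathcal T$ is diagonal, hence scalar. Finally, color $\mathcal T$ properly with two colors and split classes until there are $k$. ∎

## D Coloring by Interlacing

### D.1 Two Facts on Stable Polynomials

A real polynomial is *real stable* if it has no zero with all coordinates in the open upper half-plane. For PSD matrices $A_i$, the polynomial $\det(\sum z_iA_i)$ is real stable or zero. The operators $1-\partial_j$ and the substitution of real values preserve this property (Marcus et al., 2015, Section 3.2). The change of variables $z\mapsto-6z$ shows that $1+6\partial_j$ also preserves it.

A point $z$ is *above the roots* of $p$ if $p>0$ on $z+\mathbb R_{\ge0}^n$. Write $\Phi_i^p=\partial_ip/p$. The first fact is standard.

**Lemma D.1.** Let $p$ be real stable, $z\in\mathbb R^n$ and $e\in\mathbb R^n_{\ge0}$. If $f(s)=p(z+se)$ is not identically zero, then its distinct roots $r_l$ are real, and

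$$\Phi_i^p(z+se)=c_0-c_\infty s+\sum_{l\ge1}\frac{c_l}{s-r_l},\qquad c_\infty\ge0,\quad c_l\ge0\ \ (l\ge1).$$

If $z$ is above the roots, then $c_\infty=0$. Above the roots, $\Phi_i^p$ is nonincreasing in each coordinate.

*Proof.* When all coordinates lie in the upper half-plane, $\Phi_i^p$ is a sum of terms $1/(z_i-\zeta)$ with $\operatorname{Im}\zeta\le0$. Its imaginary part is therefore nonpositive.

Apply this at $z+se+\sqrt{-1}\,\epsilon\mathbf 1$ and let $\epsilon\downarrow0$. By Hurwitz's theorem $f$ is real-rooted, and $\operatorname{Im}\Phi_i^p(z+se)\le0$ for $\operatorname{Im}s>0$. Every real rational function with this property has the stated form.

Above the roots, $\Phi_i^p$ is a sum of positive terms $1/(z_i-\zeta)$, which forces $c_\infty=0$. Monotonicity follows from the formula. ∎

The upper bound in the second fact is due to Cohen (2016) and Brändén (2018). We give a proof of both bounds.

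**Lemma D.2.** The eigenvalues of $\sum_iA_i$ lie between the smallest and largest roots of $\mu[A_1,\dots,A_m]$.

*Proof.* Choose orthonormal coordinates whose first vector is any given unit eigenvector of $\sum_iA_i$. Let $A_i^{(r)}$ be the leading $r\times r$ block of $A_i$, and put

$$p_r(x_1,\dots,x_r)=\prod_i(1-\partial_{z_i})\det\Big(\operatorname{diag}(x)+\sum_iz_iA_i^{(r)}\Big)\Big|_{z=0}.$$

Each $p_r$ is real stable, and $p_{r-1}=\partial_{x_r}p_r$. The polynomial $P_r(s)=p_r(s,\dots,s)$ is monic of degree $r$.

The ratio $P_{r-1}/P_r$ vanishes at infinity. By Lemma D.1 it equals $\sum_lc_l/(s-r_l)$, with $c_l\ge0$ not all zero. So the roots of $P_{r-1}$ lie between the extreme roots of $P_r$. Finally, $P_d=\mu$ and $P_1(s)=s-\sum_i(A_i)_{11}$. ∎

### D.2 A Bound on the Smallest Root

This subsection is needed only for four classes. Put $T=1+6\frac{d}{ds}$ and $\kappa=21/10$. Call $t$ *safe* for a real-rooted polynomial $F$ if $F>0$ on $[t,\infty)$ and $F'(t)/F(t)\le\kappa$.

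**Lemma D.3.** If $0$ is safe for $F$, then $T^3F>0$ on $[-1,\infty)$, and $T^3[sF](-1)\ge0$.

*Proof.* Let $\delta=(\kappa+\frac16)^{-1}=15/34$. We first show that if $t$ is safe for $F$, then $t-\delta$ is safe for $TF$. This is the univariate barrier shift of Marcus et al. (2022).

Every root $r$ of $F$ satisfies $r\le t-1/\kappa<t-\delta$. To the right of the roots, put

$$\psi(s)=\frac16+\sum_r\frac1{s-r},\qquad\rho=\frac1\psi,$$

counting roots with multiplicity. Then $TF=6\psi F>0$ on $[t-\delta,\infty)$.

Cauchy–Schwarz gives $2(\psi')^2\le\psi\psi''$, so $\rho$ is concave. Hence

$$\delta\le\rho(t)\le\rho(t-\delta)+\delta\rho'(t-\delta).$$

At the point $t-\delta$ this yields

$$\frac{(TF)'}{TF}+\frac16=\frac{1-\rho'}{\rho}\le\frac1\delta=\kappa+\frac16,$$

as claimed.

Applying the claim twice shows that $-15/17$ is safe for $P=T^2F$. Since $2/17<1/\kappa$, all roots of $P$ lie below $-1$. So $T^3F=P+6P'>0$ on $[-1,\infty)$.

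The numbers $d_r=1/(-\frac{15}{17}-r)$, taken over the roots of $P$, are positive and sum to at most $\kappa$. Therefore

$$\frac{P'(-1)}{P(-1)}=\sum_r\frac{d_r}{1-\frac2{17}d_r}\le\frac{\kappa}{1-\frac2{17}\kappa}=\frac{357}{128}<\frac{17}6 .$$

Finally, $T^3[sF]=s\,T^3F+18\,T^2F$. Its value at $-1$ is $17P(-1)-6P'(-1)\ge0$. ∎

**Lemma D.4.** Let $S_1,\dots,S_n$ be PSD $d\times d$ matrices with $\sum_vS_v=I$ and $\operatorname{tr}S_v\le2$. Let $\mu$ be the mixed characteristic polynomial of the list containing three copies of each $6S_v$. Then all roots of $\mu$ exceed $1/21$.

*Proof.* Put $p_0=\det(\sum_vz_vS_v)$ and $p_j=(1+6\partial_j)^3p_{j-1}$. Let $z^{(j)}$ have its first $j$ coordinates equal to $-1/21$ and the rest equal to $20/21$. We prove by induction that $z^{(j)}$ is above the roots of $p_j$ and that

$$\Phi_i^{p_j}(z^{(j)})\le\kappa\quad\text{for all }i>j.$$

For $j=0$, positivity is clear, and $\Phi_i^{p_0}(z^{(0)})=\frac{21}{20}\operatorname{tr}S_i\le\kappa$.

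For the induction step, write $p=p_{j-1}$ and $z=z^{(j-1)}$, so that $z^{(j)}=z-e_j$. Take any $z'\ge z$ with $z'_j=z_j$. By monotonicity, $0$ is safe for $s\mapsto p(z'+se_j)$. Lemma D.3 gives $p_j(z'+se_j)>0$ for $s\ge-1$. Thus $z^{(j)}$ is above the roots of $p_j$.

Now fix $i>j$, and put $f(s)=p(z+se_j)$ and $g(s)=\partial_ip(z+se_j)$. The roots $r_l$ of $f$ are negative, and Lemma D.1 gives

$$\Phi_i^p(z)f(s)-g(s)=\sum_l\frac{c_l}{|r_l|}\,sF_l(s),\qquad F_l(s)=\frac{f(s)}{s-r_l}.$$

The point $0$ is safe for every $F_l$. Apply $T^3$ and evaluate at $-1$. By Lemma D.3,

$$\Phi_i^p(z)\,p_j(z^{(j)})-\partial_ip_j(z^{(j)})\ge0,$$

which completes the induction.

Since $\sum_vS_v=I$ and $p_0$ is homogeneous of degree $d$,

$$\mu(x)=\prod_v(1-6\partial_v)^3p_0\big|_{z=x\mathbf 1}=(-1)^dp_n(-x\mathbf 1).$$

This is nonzero for $x\le1/21$. ∎

### D.3 Proof of Proposition 3.4

**Ordering the nodes.** By averaging, every nonempty $W$ contains a node $v$ with $\sum_{w\in W\setminus\{v\}}\operatorname{tr}M_{vw}\le2b$. Place such a node last and recurse, as in the smallest-last ordering of Matula and Beck (1983). After renumbering, the matrices

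$$S_v=\sum_{w<v}M_{vw}$$

satisfy $\sum_vS_v=I$ and $\operatorname{tr}S_v\le2b$.

We label the nodes in increasing order. Once the nodes before $v$ are labeled, put

$$S_v^c=\sum_{w<v,\ y_w=c}M_{vw}.$$

These pieces depend on the earlier labels, but their sum $S_v$ does not. This is what allows the rounding to be done one node at a time.

**Part 1.** The largest root of $\mu[S_1,\dots,S_n]$ is at most $(1+\sqrt{2b})^2$. At node $v$, the matrix $S_v$ is the average of the $k$ matrices $kS_v^c$. By Lemma 2.2, some $kS_v^c$ can replace it without increasing the largest root. Make this replacement and set $y_v=c$. At the end, Lemma D.2 gives

$$k\sum_{y_v=y_w}M_{vw}=\sum_vkS_v^{y_v}\preceq(1+\sqrt{2b})^2I .$$

**Part 2.** Start from the list in Lemma D.4. At node $v$, each copy of $6S_v$ is the average of the four matrices $24S_v^c$. Replace the three copies in turn by $24S_v^{c_1}$, $24S_v^{c_2}$ and $24S_v^{c_3}$, without decreasing the smallest root. Then choose $y_v\notin\{c_1,c_2,c_3\}$.

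Each selected matrix is at most $24(S_v-S_v^{y_v})$. By Lemma D.2,

$$\frac1{21}I\preceq72\sum_v\big(S_v-S_v^{y_v}\big)=72\sum_{y_v\ne y_w}M_{vw}.$$

Since $21\cdot72=1512$, the proof is complete. ∎

### D.4 Proof of Theorem 3.5

By Proposition 3.2, the matrices in (2) for $\mathcal V=\mathcal S$ satisfy the hypotheses of Proposition 3.4 with $b=1$. Both claims follow from (2), since $(1+\sqrt2)^2=3+2\sqrt2$. ∎

## E Proof of Theorem 3.6

**Part 1.** On the complete graph, all off-diagonal entries of a filter are equal. By convexity, at least a fraction $(n/k-1)/(n-1)$ of the pairs lie within classes. Let $n\to\infty$.

For part 2, we first build a matrix whose functions can concentrate on any edge of a cycle. We then realize it as a limit of unweighted graphs.

**A matrix on the cycle.** Let $A_0$ be the adjacency matrix of the cycle on $[m]$. Color the cycle properly with values $c_i\in\{1,2,4\}$, and put $\tau_i=10mc_i+i$. The $\tau_i$ are distinct, and adjacent nodes satisfy

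$$9m\le|\tau_i-\tau_j|\le31m .$$

No $c_i$ is the mean of the values at its two neighbors, so the same holds for $\tau_i$. Hence $\sigma_i=\sum_{j\sim i}1/(\tau_i-\tau_j)$ is nonzero.

For a large integer $\omega$, put $t_i=\omega\tau_i$ and $B=\operatorname{diag}(t)-A_0$. Perturbation theory for simple eigenvalues gives eigenvalues and unit eigenvectors

$$\beta_i=t_i+\frac{\sigma_i}{\omega}+O(\omega^{-2}),\qquad e_i-\sum_{j\sim i}\frac{e_j}{\omega(\tau_i-\tau_j)}+O(\omega^{-2}).$$

In particular, no $\beta_i$ equals any $t_j$. If $\varphi(\beta_i)=x_i$ for fixed numbers $x_i$, then for $i\ne j$,

$$\varphi(B)_{ij}=-(A_0)_{ij}\,\frac{x_i-x_j}{\omega(\tau_i-\tau_j)}+O(\omega^{-2}).$$

Fix a cycle edge $e$. Let $x$ take the values $1,\dots,m$ along the path obtained by deleting $e$. As $\omega\to\infty$, the ratio of the off-diagonal energy outside $e$ to the energy on $e$ tends to a limit of at most

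$$\frac{(m-1)/(9m)^2}{(m-1)^2/(31m)^2}<\frac{12}{m-1}.$$

Fix $\omega$ so large that the ratio is below $12/(m-1)$ for every $e$. Choose each corresponding $\varphi$ continuous, compactly supported, and zero at all $t_j$.

**Unweighted graphs.** We attach new nodes to each cycle node $i$, and write $\chi_i$ for their normalized indicator vector. In both constructions, the span of the $e_i$ and $\chi_i$ is invariant under an affine rescaling $Z$ of $L$. On this span, $Z$ has the block form $\begin{pmatrix}P&R\\R&Q\end{pmatrix}$. Let $N$ be large.

For $L=D-A$, attach $N+t_i$ leaves to $i$, and let $Z=L-(N+3)I$. Then

$$P=\operatorname{diag}(t_i-1)-A_0,\qquad R=-\operatorname{diag}\sqrt{N+t_i},\qquad Q=-(N+2)I .$$

On the orthogonal complement, $Z$ equals $-(N+2)I$.

For the normalized Laplacian, let $N$ be a multiple of every $t_i$. Join $i$ to all nodes of $t_i$ new disjoint cliques of size $N/t_i$, and let $Z=N(L-I)$. Then

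$$P=-\frac N{N+2}A_0,\qquad R=-N\operatorname{diag}\sqrt{\frac{t_i}{N+2}},\qquad Q=\operatorname{diag}(t_i-N).$$

On the orthogonal complement, the eigenvalues of $Z$ are among the numbers $t_i$ and $t_i-N$.

**Passing to the limit.** In both cases, $R=O(\sqrt N)$ and $Q=-NI+O(1)$. For every nonreal $\zeta$,

$$P-R(Q-\zeta I)^{-1}R\to B\qquad(N\to\infty).$$

By block inversion, the resolvent of $Z$ on the $2m$-dimensional span converges to $(B-\zeta I)^{-1}\oplus0$. The Stone–Weierstrass theorem then gives $\varphi(Z)\to\varphi(B)\oplus0$ there. On the complement, $\varphi(Z)=0$ for large $N$.

Thus the filter $\varphi(Z)\in\mathcal S$ is within $o(1)$, in Frobenius norm, of $\varphi(B)$ padded with zeros. For large $N$ and each cycle edge $e$, some filter therefore has less than a fraction $12/(m-1)$ of its off-diagonal energy outside $e$. If the ends of $e$ share a label, all inter-class energy lies outside $e$. ∎

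## F Proofs for Full-Spectrum Convolutions

**Proof of Theorem 4.1.** The lower bound follows from Proposition 3.2, Proposition 3.4(1) and (2).

For the converse, split the nodes $1,\dots,k$ into $b$ groups of size at most $\lceil k/b\rceil\le2k/b$. Let $\mathcal V$ consist of all matrices whose columns lie in the span of the group indicators. This space has width at most $b$.

Under any $k$-class labeling, two nodes $v<w\le k+1$ share a label. Let $W$ be the group containing $v$. The matrix $C=\mathbf 1_We_w^\top$ lies in $\mathcal V$, satisfies $\mathcal E(C)\le2k/b$, and has the intra-class entry $C_{vw}=1$. So $h(\mathcal V,y)\le1-b/(2k)$. ∎

**Proof of Corollary 4.2.** Write $h=h(\mathcal V,y)$, and let $C'\in\mathcal V$. The intra-class off-diagonal energy of $C'$ is at most $(1-h)\mathcal E(C')$. Since $C$ vanishes between classes, Cauchy–Schwarz gives

$$\|C-C'\|_F^2\ge\mathcal E(C-C')\ge\mathcal E(C)-2\sqrt{(1-h)\,\mathcal E(C)\,\mathcal E(C')}+\mathcal E(C')\ge h\,\mathcal E(C).$$

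The last step completes the square. ∎
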